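# THE MAXIMUM DECREASE IN UNIFORM ARC CAPACITIES AND THE k MOST VITAL ARCS: TIGHT CONDITIONAL LOWER BOUNDS FOR SPARSE NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a directed network with $m$ arcs, integer demands, and a common integer arc capacity $U$. Ghiyasvand (2016) computed the largest decrease of $U$ that keeps the network feasible. With current maximum flow algorithms, his method takes almost linear time. We ask how far this extends when the network must also survive the loss of any $k$ arcs. For fixed $k\ge1$, time $m^{k+1+o(1)}(\log U)^{O(1)}$ suffices. We prove that the exponent $k+1$ cannot be lowered unless satisfiability of general Boolean circuits can be decided exponentially faster than by exhaustive search. Under the Strong Exponential Time Hypothesis, this holds even for polynomially bounded $U$. Under the same hypotheses, $k+1$ is also the optimal exponent for the classical problem of the $k$ most vital arcs of a maximum flow, in directed and in undirected networks.

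**Keywords:** Feasible Flow, Most Vital Arcs, Conditional Lower Bound.

**MSC:** 90B10, 68Q17.

## 1. INTRODUCTION

Let $D=(N,A)$ be a directed network with $n$ nodes and $m$ arcs. Every arc has the same integer capacity $U\ge2$. The nodes have integer *demands* $d_i$, which sum to zero and are not all zero. For $0\le\tau\le U$, the *$\tau$-network* is *feasible* if some flow $x$ satisfies

$$\sum_{e\text{ enters }i}x_e-\sum_{e\text{ leaves }i}x_e=d_i\quad(i\in N),\qquad 0\le x_e\le U-\tau\quad(e\in A). \tag{1}$$

We call $D$ feasible if its $0$-network is. Let $\tau^*(D)$ be the largest $\tau$ for which (1) has a solution, and put $\tau^*(D)=-\infty$ if $D$ is infeasible. Ghiyasvand [7] named the computation of $\tau^*$ the *MDUAC-problem* and solved it with $O(\log(nU))$ maximum flow computations. With the algorithm of van den Brand et al. [5], this takes $m^{1+o(1)}(\log U)^{O(1)}$ time, so the exponent of $m$ cannot be improved.

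In [7], this problem is contrasted with the most vital arc problem, in which one arc loses all of its capacity. We ask whether the two kinds of loss can be handled together at a similar cost. Define

$$\tau_k^*(D)=\min\{\tau^*(D-F): F\subseteq A,\ |F|\le k\}. \tag{2}$$

For a network with a source, a sink, and arbitrary integer capacities at most $U$, let $\varphi_k$ be the least maximum flow value that remains after deleting at most $k$ arcs. Computing $\varphi_k$ is the *$k$ most vital arcs problem* of Ratliff, Sicilia, and Lubore [15].

Our lower bounds assume the *circuit hypothesis* of Section 2.2, which is implied by the Strong Exponential Time Hypothesis (SETH). For fixed $k\ge1$, and ignoring factors $(\log U)^{O(1)}$, we prove the following.

- Computing $\tau_k^*$ needs $m^{k+1-o(1)}$ time, even in sparse acyclic networks known to survive any $k-1$ failures.
- If the network is known to survive any $k$ failures, approximating $\tau_k^*$ within any factor still needs $m^{\lceil k/2\rceil+1-o(1)}$ time.
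- Computing $\varphi_k$ needs $m^{k+1-o(1)}$ time, even in sparse undirected networks.

Enumeration of $F$ matches the first and third bounds for every $k$, and the second for $k=1$. We also show that $n^k$ MDUAC computations suffice for $\tau_k^*$. We do not determine the exponent in the second statement for $k\ge2$, or the best running time on dense networks.

For $k=1$, $O(n)$ maximum flow computations give $\varphi_1$. See Aneja, Chandrasekaran, and Nair [2] and Ausiello et al. [3] for undirected networks, and Baswana and Bhanja [4] for directed ones. Our result makes these algorithms conditionally optimal on sparse networks, up to a factor $n^{o(1)}$. When $k$ is part of the input, Wood [18] proved NP-hardness, and Chestnut and Zenklusen [6] gave evidence that approximation is hard. Their reductions start from clique and densest subgraph problems and do not determine the exponent for fixed $k$. Zenklusen [19] studied deletions that leave a demand unmet in planar networks.

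The closest lower bound known to us is due to Krauthgamer and Trabelsi [12]. Under SETH, the maximum flow values from one source to all other nodes of a sparse directed network need almost quadratic time. Lower bounds from satisfiability problems more general than CNF were obtained for edit distance by Abboud et al. [1].

Section 2 collects the tools. Section 3 encodes a circuit as a problem on closed sets. Sections 4 and 5 prove the lower bounds for $\tau_k^*$ and $\varphi_k$, and Section 6 gives the algorithm.

In the distribution example of [7], an arc is a lorry on which a company hires $U$ units of space. There, $\tau_k^*$ is the space that can be given up on every lorry if all deliveries must remain possible when any $k$ lorries are out of service.

## 2. PRELIMINARIES

### 2.1. *Witnesses under arc failures*

For $S\subseteq N$, let $d(S)=\sum_{i\in S}d_i$, and let $c(S)$ be the number of arcs entering $S$. Write $y^+=\max\{y,0\}$. Parallel arcs are allowed unless a network is called simple.

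**Theorem 1 (Hoffman [9]).** The $\tau$-network is feasible if and only if $d(S)\le(U-\tau)\,c(S)$ for all $S\subseteq N$.

**Lemma 2.** For $0\le\tau\le U$, we have $\tau_k^*\ge\tau$ if and only if

$$d(S)\le(U-\tau)\,(c(S)-k)^+\quad\text{for all }S\subseteq N. \tag{3}$$

**Proof.** Apply Theorem 1 to every $D-F$. For a given $S$, the least number of entering arcs that can remain is $(c(S)-k)^+$. □

### 2.2. *Circuits and hypotheses*

The *signals* of a circuit are its inputs and its gates. Each gate applies a function $\{0,1\}^2\to\{0,1\}$ to two earlier signals, not necessarily distinct, and is joined to them by two *wires*. One gate is the output. The *size* is the number of signals, and the *depth* is the largest number of wires on a path.

The *circuit hypothesis* says that there is no $\delta>0$ for which satisfiability of circuits with $v$ inputs and size $\sigma$ can be decided in time $2^{(1-\delta)v}\sigma^{O(1)}$. SETH [10] says that there is no $\delta>0$ for which CNF formulas of every fixed width can be decided in time $O(2^{(1-\delta)v})$. Running times include the cost of arithmetic on long numbers. Our reductions are deterministic, so they also apply to randomized algorithms under the randomized forms of the hypotheses.

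**Theorem 3 (Williams [17]).** Let $f$ be a superpolynomial function. If satisfiability of circuits with $v$ inputs and size $\sigma$ can be decided deterministically in time $2^v\sigma^{O(1)}/f(v)$, then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.

### 2.3. *Karthik and Manurangsi's idea*

Following the split-and-list method of Williams [16], we divide the inputs of a circuit into blocks and list the assignments of each block. A failed arc will choose an assignment from a list. The difficulty is that several failures can be spent on one list. This is even profitable, because similar assignments share costs.

Karthik and Manurangsi [11] met a related difficulty for closest pairs of points. They used the following facts. Two polynomials of degree less than $p$ agree in at most $p-1$ points, as do two monic polynomials of degree $p$. A polynomial of the first kind and one of the second kind often agree in exactly $p$ points. They combined this with a covering argument to reach every pair. In Section 3.3, we adapt their construction to any fixed number of lists.

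## 3. CLOSED SETS WITH A GIVEN NUMBER OF SELECTORS

### 3.1. *Selection systems*

A *selection system* consists of:

- a finite set $V$, partitioned into $V^+$ and $V^-$;
- integer weights $w$, nonnegative on $V^+$ and nonpositive on $V^-$;
- a set $E$ of *requirements* $u\Rightarrow v$, with $u\in V^+$ and $v\in V^-$;
- a set $L\subseteq V^+$ of *selectors*, each of weight zero;
- an integer $\theta$.

A set $S\subseteq V$ is *closed* if $u\in S$ and $u\Rightarrow v$ imply $v\in S$. The system has *order $\kappa$* if every closed set with exactly $\kappa$ selectors has weight at most $\theta+1$. It is then called *positive* if one of these sets has weight $\theta+1$. Its *size* is $|V|+|E|$. We put

$$B=1+|\theta|+\sum_{v\in V}|w_v|,\qquad\text{so that}\qquad w(S)-\theta\le B\ \text{ for all }S\subseteq V. \tag{4}$$

### 3.2. *Evaluating a circuit*

Simulating a circuit by a flow problem with geometrically decreasing numbers goes back to Goldschlager, Shaw, and Staples [8]. We need a version whose optimal value depends on the input only through the output bit.

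Let $C$ be a circuit. Working backwards through its signals, define

$$\omega_z=1+3\sum_{\text{wires }z\to z'}\omega_{z'}. \tag{5}$$

For each signal $z$, take two *value nodes* $z^0,z^1$ of weight $-\omega_z$. For each gate $z=\phi(x,y)$ and all $\alpha,\beta\in\{0,1\}$, take a *table node* $z^{\alpha\beta}$ of weight $2\omega_z$. It requires $x^\alpha$, $y^\beta$, and $z^{\phi(\alpha,\beta)}$. Finally, add a bonus of $1$ to the weight of $z^1$ for the output gate $z$.

Table nodes belong to $V^+$ and value nodes to $V^-$. Let $V_C$ be the set of all these nodes, and put

$$W=\sum_{\text{gates }z}\omega_z-\sum_{\text{inputs }z}\omega_z .$$

**Lemma 4.** Let $u$ be an assignment of the inputs. Among the closed subsets of $V_C$ that contain $z^{u_z}$ for every input $z$, the largest weight is $W+C(u)$.

**Proof.** The evaluation of $C$ on $u$ determines one value node for each signal and one table node for each gate. These nodes form a closed set $S_u$ of weight $W+C(u)$.

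Let $S$ be any closed set as in the statement. Let $\nu_z$ and $\pi_z$ count the value nodes and the table nodes of $z$ in $S$. Put $e_z=1$ if $\nu_z=2$, and $e_z=0$ otherwise. Apart from the bonus, an input contributes $-\omega_z(1+e_z)$ to $w(S)$, and a gate $z=\phi(x,y)$ contributes $\omega_z(2\pi_z-\nu_z)$.

If $\pi_z=0$, then $2\pi_z-\nu_z\le-e_z$. If $\pi_z\ge1$, closedness gives $\nu_z=1+e_z$ and $\pi_z\le(1+e_x)(1+e_y)$. Hence

$$2\pi_z-\nu_z=1-e_z+2(\pi_z-1)\le1-e_z+3e_x+3e_y .$$

Summing these bounds, using (5), and allowing for the bonus, we get

$$w(S)\le W+1-\sum_z e_z-\sum_{\text{gates }z:\ \pi_z=0}\omega_z .$$

If either sum is nonzero, then $w(S)\le W$. Otherwise, $S$ contains a table node of every gate and exactly one value node of every signal. Induction along the circuit then gives $S=S_u$. □

Put $P=1+\sum_{v\in V_C}|w_v|$. Comparison with $S_u$ shows that every subset of $V_C$ has weight at most $W+P$, and that $|W|\le P$.

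By (5), $\omega_z$ is the sum of $3^{\text{length}}$ over all paths starting at $z$, including the path of length zero. At most $2^i$ paths of length $i$ end at a given signal. Therefore

$$P=O\big(\mathrm{size}(C)\cdot6^{\mathrm{depth}(C)}\big). \tag{6}$$

### 3.3. *One selector from each list*

Fix $\kappa\ge2$, let $\ell$ be large, and put $L=\{1,\dots,\kappa\}\times\{0,1\}^\ell$. The selector $(i,u)$ belongs to *list* $i$.

Let $p=\lceil\sqrt\ell\,\rceil$, and let $q$ be a prime with $2^p\le q\le2^{p+1}$. Then $2^\ell\le q^p\le2^{\ell+O(\sqrt\ell)}$. Assign distinct polynomials $f_u$ over $\mathbb F_q$, of degree less than $p$, to the strings $u\in\{0,1\}^\ell$.

For $1\le i<j\le\kappa$, choose pairwise disjoint sets $X_{ij}\subseteq\mathbb F_q$ of size $\xi=\lfloor q/\kappa^2\rfloor$. Since $\ell$ is large, $\xi\ge p$ and $\xi\ge q/(2\kappa^2)$.

A *shift* is a tuple $g=(g_{ij})_{i<j}$ of monic polynomials of degree $p$. It gives each selector a set of $(\kappa-1)\xi$ points of $\mathbb F_q^2$:

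$$R_g(i,u)=\bigcup_{j>i}\{(x,f_u(x)):x\in X_{ij}\}\ \cup\ \bigcup_{j<i}\{(x,f_u(x)+g_{ji}(x)):x\in X_{ji}\}.$$

Put $K=\kappa(\kappa-1)\xi-p\binom\kappa2$.

**Lemma 5.**

a. For every shift $g$, the sets $R_g$ of any $\kappa$ distinct selectors cover at least $K$ points. They cover at least $K+1$ points if two of the selectors belong to the same list.

b. In time $2^{2\ell+o(\ell)}$, one can construct a family $G$ of $2^{o(\ell)}$ shifts with the following property. For all $u_1,\dots,u_\kappa$, some $g\in G$ satisfies $\left|\bigcup_i R_g(i,u_i)\right|=K$.

**Proof.**

a. For $u\ne u'$, the common points of $R_g(i,u)$ and $R_g(i,u')$ correspond to distinct roots of $f_u-f_{u'}$. There are at most $p-1$ of them. For $i<j$ and any $u,u'$, the common points of $R_g(i,u)$ and $R_g(j,u')$ correspond to the roots in $X_{ij}$ of $g_{ij}+f_{u'}-f_u$. This polynomial is monic of degree $p$, so there are at most $p$ of them. The size of a union is at least the sum of the sizes minus the sum of the sizes of the pairwise intersections. Both claims follow.

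b. Fix $i<j$. Say that a monic polynomial $g'$ of degree $p$ *serves* a polynomial $f$ of degree less than $p$ if $g'+f$ has $p$ distinct roots in $X_{ij}$. Each $f$ is served by exactly $\binom\xi p$ of the $q^p$ monic polynomials. This is a fraction of at least

$$\left(\frac{\xi}{pq}\right)^p\ge(2\kappa^2p)^{-p}=:\rho .$$

By averaging, for any set of polynomials $f$, some $g'$ serves at least a fraction $\rho$ of the set. Repeatedly choose a $g'$ that serves the most polynomials not yet served. After $O(\rho^{-1}p\log q)=2^{o(\ell)}$ steps, all are served. Each step tests $q^{2p}$ pairs and takes $2^{2\ell+o(\ell)}$ time. Let $G_{ij}$ be the set of chosen polynomials, and put $G=\prod_{i<j}G_{ij}$.

Given $u_1,\dots,u_\kappa$, choose $g_{ij}\in G_{ij}$ that serves $f_{u_j}-f_{u_i}$. Any two of the sets $R_g(i,u_i)$ then have exactly $p$ common points. No point lies in three of them, since only lists $i$ and $j$ use $X_{ij}$. Their union therefore has exactly $K$ points. □

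For $\kappa=1$, we use no points, put $K=0$, and let $G$ consist of the empty shift.

**Theorem 6.** Fix $\kappa\ge1$. Let $\Phi$ be a circuit with $(\kappa+1)\ell$ inputs, size $\sigma$, and depth $h$, where $\ell$ is large. In time $2^{\kappa\ell+o(\ell)}\sigma^{O(1)}$, one can construct a family of selection systems of order $\kappa$ such that:

a. $\Phi$ is satisfiable if and only if at least one system is positive.

b. All systems have the same $V^+$, $V^-$, $w$, $L$, $\theta$, and $|E|$, and $|V|\ge2^\ell$.

c. Their total size is at most $2^{\ell+o(\ell)}\sigma$, and it is $O(2^\ell\sigma)$ if $\kappa=1$.

d. $B\le12^\ell\,6^h\,\sigma\,2^{O(\sqrt\ell)}$.

**Proof.** Define

$$C(u_1,\dots,u_\kappa)=\bigvee_{y\in\{0,1\}^\ell}\Phi(u_1,\dots,u_\kappa,y).$$

With constant gates for $y$ and a balanced tree of OR gates, $C$ has size $O(2^\ell\sigma)$ and depth at most $h+\ell+1$.

For each $g\in G$, form a system from $V_C$, the selectors $L$, and the points. Every point lies in $V^-$ and has weight $-P$. The selector $(i,u)$ requires the points of $R_g(i,u)$. It also requires the $\ell$ value nodes that assign $u$ to the $i$-th block of inputs. Put $\theta=W-PK$.

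Let $S$ be closed with exactly $\kappa$ selectors. By Lemma 5(a), it contains at least $K$ points. If it contains more, then

$$w(S)\le W+P-P(K+1)=\theta.$$

If it contains exactly $K$, its selectors have the form $(1,u_1),\dots,(\kappa,u_\kappa)$, and Lemma 4 gives $w(S)\le\theta+C(u_1,\dots,u_\kappa)$. So each system has order $\kappa$, and none is positive if $\Phi$ is unsatisfiable.

Conversely, let $C(u)=1$ for $u=(u_1,\dots,u_\kappa)$, and choose $g$ by Lemma 5(b). The selectors $(i,u_i)$, their $K$ points, and $S_u$ form a closed set of weight $\theta+1$. This proves (a).

Part (b) holds by construction. There are at most $q^2=2^{O(\sqrt\ell)}$ points, and each selector has at most $\ell+q$ requirements, or exactly $\ell\le\sigma$ when $\kappa=1$. This gives (c). Since $K\le q$, we have $B=O(Pq^2)$, and (d) follows from (6). All weights have $O(\sigma)$ bits, and Lemma 5(b) is needed only when $\kappa\ge2$. The time bound follows. □

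## 4. LOWER BOUNDS FOR THE MAXIMUM DECREASE

Fix $k\ge1$ and $\gamma\in\{1,2\}$. The two values of $\gamma$ will give our two lower bounds for $\tau_k^*$. Take a selection system of order $\kappa=\lceil k/\gamma\rceil$, and put

$$U=2B+1,\qquad M=(2\gamma-1)B,\qquad \eta=k+\gamma-1-\gamma\kappa\in\{0,1\}.$$

The network has node set $V\cup\{o,r,r'\}$. Each selector has demand $M$, and every other $v\in V$ has demand $w_v$. The three new nodes have demands

$$d_o=2(\gamma-1)B-\kappa M-\theta,\qquad d_r=-d(V^+),\qquad d_{r'}=-d_o-d(V^-).$$

The demands sum to zero. By (4), we have $d_o<0$ and

$$d_{r'}+w(V^+)\le(3k+1)B. \tag{7}$$

A *bundle* is a set of $3k+1$ parallel arcs. The network has the following arcs:

- a bundle from $v$ to $u$ for each requirement $u\Rightarrow v$;
- a bundle from $o$ to each node of $V^+$;
- a bundle from each node of $V^-\cup\{o,r\}$ to $r'$;
- $\gamma$ arcs from $r$ to each selector, and $\eta$ arcs from $r$ to $o$.

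The order $r,V^-,o,V^+,r'$ shows that the network is acyclic.

**Lemma 7.** This network has $\tau_{k-1}^*\ge1$. If the system is not positive, then $\tau_k^*\ge1$. If it is positive, then $\tau_k^*=-\infty$ for $\gamma=1$, and $\tau_k^*=0$ for $\gamma=2$.

**Proof.** For a node set $S$, let $j=|S\cap L|$ and

$$\Delta(S)=d(S)-2B\,(c(S)-k)^+ .$$

By Lemma 2, $\tau_k^*\ge1$ if and only if $\Delta(S)\le0$ for all $S$. We find all sets with $\Delta(S)>0$.

Suppose first that a bundle enters $S$. If $r\notin S$, then $c(S)-k\ge2k+1+\gamma j$, while (7) gives $d(S)\le(3k+1)B+jM$. Since $M\le2\gamma B$, we get $\Delta(S)\le0$. If $r\in S$, then $c(S)-k\ge2k+1$ and $d(S)\le d_{r'}\le(3k+1)B$, so again $\Delta(S)\le0$.

Now suppose that no bundle enters $S$. In the following cases, $d(S)\le0$.

- If $r'\in S$, then $S$ contains every node of negative demand, and $d(S)=-d(N\setminus S)\le0$.
- If $r'\notin S$ and $r\in S$, then $d(S)\le d_r+d(V^+)=0$.
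- If $S$ contains none of $o,r,r'$, then $S\subseteq V^-$.

The remaining sets are exactly those of the form $S=\{o\}\cup S'$ with $S'\subseteq V$ closed. For them, $c(S)=\gamma j+\eta$, so

$$c(S)-k=\gamma-1+\gamma(j-\kappa),\qquad d(S)=2(\gamma-1)B+(j-\kappa)M+w(S')-\theta .$$

If $j<\kappa$, then (4) gives $d(S)\le2(\gamma-1)B-M+B=0$. If $j>\kappa$, it gives

$$d(S)\le2(\gamma-1)B+(j-\kappa)(M+B)=2B\,(c(S)-k).$$

If $j=\kappa$, then $\Delta(S)=w(S')-\theta\le1$.

Thus a set with $\Delta(S)>0$ exists if and only if the system is positive, and every such set satisfies

$$c(S)=k+\gamma-1,\qquad d(S)=2(\gamma-1)B+1. \tag{8}$$

For $\gamma=1$, such a set has demand $1$ and only $k$ entering arcs, so $\tau_k^*=-\infty$. For $\gamma=2$, it has demand $U$ and $k+1$ entering arcs. Then (3) holds for $\tau=0$ and fails for every $\tau>0$, so $\tau_k^*=0$.

Finally, $d(S)\le2B\,(c(S)-k+1)^+$ holds both when $\Delta(S)\le0$ and when (8) holds. Hence $\tau_{k-1}^*\ge1$. □

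**Theorem 8.** Fix $k\ge1$ and $\varepsilon>0$, and assume the circuit hypothesis. Consider simple acyclic networks with $m\le2n$ and $\tau_{k-1}^*\ge1$.

a. No algorithm distinguishes $\tau_k^*=-\infty$ from $\tau_k^*\ge1$ in time $O(m^{k+1-\varepsilon})(\log U)^{O(1)}$.

b. No algorithm distinguishes $\tau_k^*=0$ from $\tau_k^*\ge1$ in time $O(m^{\lceil k/2\rceil+1-\varepsilon})(\log U)^{O(1)}$.

Under SETH, both statements hold with the further restriction $U\le n^4$.

**Proof.** We may assume $\varepsilon\le1$. Take $\gamma=1$ for (a) and $\gamma=2$ for (b). In both cases, the exponent in the statement is $\kappa+1-\varepsilon$.

Let $\Phi$ be a circuit of size $\sigma$ with $v$ inputs. After adding at most $\kappa$ unused inputs, we have $v=(\kappa+1)\ell$. Apply Theorem 6, and build the network of Lemma 7 for each system. These networks have the same $U$. Let $D$ be their disjoint union. For every $i$, the value $\tau_i^*(D)$ is the minimum of the corresponding values of the parts.

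Subdivide every arc by a node of demand zero. Deleting either half has the same effect as deleting the original arc, so no $\tau_i^*$ changes. The network is now simple and acyclic, with $m\le2n$. By Lemma 7, $\tau_{k-1}^*\ge1$, and the supposed algorithm decides whether $\Phi$ is satisfiable.

By Theorem 6, $m\le2^{\ell+o(\ell)}\sigma$ and $\log U=O(\sigma)$. Including the construction, the total time is

$$2^{(\kappa+1-\varepsilon)\ell+o(\ell)}\sigma^{O(1)}=2^{\left(1-\frac{\varepsilon}{\kappa+1}\right)v+o(v)}\sigma^{O(1)}.$$

This contradicts the circuit hypothesis.

A CNF formula of fixed width has a circuit of size $v^{O(1)}$ and depth $O(\log v)$. For such a circuit and large $\ell$, Theorem 6(b,d) gives

$$U\le3B\le12^{\ell+o(\ell)}\le16^\ell\le n^4 .$$

The saving $\varepsilon/(\kappa+1)$ does not depend on the width, so an algorithm for these networks would contradict SETH. □

In part (b), every $D-F$ with $|F|\le k$ is feasible, as [7] assumes of its input. Any multiplicative approximation of $\tau_k^*$ would distinguish the two cases.

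**Example 1.** Take selectors $a_1,a_2$, nodes $x,y$ of weight $-1$, and a node $z$ of weight $1$. Let $a_1\Rightarrow x$, $a_2\Rightarrow y$, and $z\Rightarrow x$. With $\theta=-1$, this is a positive system of order $1$, and $B=5$.

For $k=1$ and $\gamma=2$, we get $U=11$, $M=15$, $d_o=-4$, $d_r=-31$, and $d_{r'}=6$. The set $\{o,a_1,x,z\}$ has demand $11$ and is entered only by the two arcs from $r$ to $a_1$. If one fails, the other must be full, so $\tau_1^*=0$. The corresponding set $\{o,a_2,y\}$ for the other selector has demand only $10$.

## 5. A LOWER BOUND FOR THE k MOST VITAL ARCS

By the max-flow min-cut theorem, $\varphi_k$ is the minimum, over all $s$–$t$ cuts, of the capacity left after removing the $k$ largest arcs of the cut (all of them, if there are fewer). We call this quantity the *remainder* of the cut.

Take a selection system of order $k$. We combine Picard's representation of closed sets by cuts [14] with a standard replacement of an arc by three undirected edges (see [13]). The undirected network has nodes $V\cup\{s,t\}$ and the following edges:

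- an edge $sv$ of capacity $w_v$ if $w_v>0$, and an edge $vt$ of capacity $-w_v$ if $w_v<0$;
- for each requirement $u\Rightarrow v$, three new edges $sv$, $vu$, $ut$, each of capacity $B$;
- for each selector $a$, two edges $sa$ of capacity $B$ and one edge $at$ of capacity $3B$.

Put $\Lambda=w(V^+)+B|E|+2B|L|-2kB-\theta$.

**Lemma 9.** If the system is positive, then $\varphi_k=\Lambda-1$. Otherwise, $\varphi_k\ge\Lambda$.

**Proof.** Consider the cut with source side $\{s\}\cup S$, where $S\subseteq V$. Let $j=|S\cap L|$, and let $b$ count the requirements $u\Rightarrow v$ with $u\in S$ and $v\notin S$.

The edges of the first kind contribute $w(V^+)-w(S)$. The path $s,v,u,t$ of a requirement crosses the cut three times if the requirement is violated, and once otherwise. The edges of the third kind contribute $2B|L|+jB$. So the capacity of the cut is

$$\Lambda+\theta-w(S)+2bB+(2k+j)B .$$

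Exactly $j$ edges of the cut have capacity $3B$, and the others have capacity at most $B$. The $k$ largest therefore have total capacity $3kB$ if $j\ge k$, and at most $(k+2j)B$ if $j<k$. Hence the remainder is at least

$$\Lambda+\theta-w(S)+(2b+|j-k|)B,$$

with equality when $j=k$. By (4), this is at least $\Lambda$ unless $b=0$ and $j=k$. In that case, $S$ is closed with exactly $k$ selectors, and the remainder equals $\Lambda+\theta-w(S)$. The claim follows from the definition of a positive system. □

**Theorem 10.** Fix $k\ge1$ and $\varepsilon>0$. Under the circuit hypothesis, no algorithm computes $\varphi_k$ in time $O(m^{k+1-\varepsilon})(\log U)^{O(1)}$ on simple undirected networks with $m=O(n)$ and integer capacities at most $U$. The same holds for simple directed networks. Under SETH, both statements hold with $U\le n^4$.

**Proof.** Apply Theorem 6 with $\kappa=k$, and build the network of Lemma 9 for each system. By Theorem 6(b), these networks have the same $\Lambda$. Join them in series, identifying each sink with the next source. After any deletions, the maximum flow value is the minimum of the values of the parts. Hence $\varphi_k<\Lambda$ if and only if $\Phi$ is satisfiable.

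Subdividing every edge into two edges of the same capacity makes the network simple and sparse, and preserves $\varphi_k$. Replacing each edge by two opposite arcs preserves the remainder of every cut, which gives the directed case. All capacities are at most $3B$, so the estimates in the proof of Theorem 8 apply unchanged. □

Finding an optimal set of arcs is subject to the same lower bounds as computing $\tau_k^*$ or $\varphi_k$, since a given set can be evaluated in almost linear time. For one arc, even a much smaller improvement would settle an open problem.

**Corollary 11.** If a deterministic algorithm computes $\tau_1^*$ or $\varphi_1$ in time $m^2(\log U)^{O(1)}/(\log m)^{\omega(1)}$, then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.

**Proof.** For $k=1$, we have $v=2\ell$, and both constructions give $2^\ell\le m=O(2^\ell\sigma)$ and $\log U=O(\sigma)$. Satisfiability is then decided in time $2^v\sigma^{O(1)}/v^{\omega(1)}$. Apply Theorem 3. □

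## 6. AN ALGORITHM THAT MATCHES THE BOUND ON SPARSE NETWORKS

Enumeration in (2) takes $O(m^k)$ MDUAC computations. Because the capacities are equal, all arcs entering a set are interchangeable. This allows us to replace $m^k$ by $n^k$.

**Lemma 12.** Let $k\ge1$. Let $H$ be the support of a nonnegative flow that meets the demands, possibly violating the capacities. Then

$$\tau_k^*(D)=\min_{e\in H}\tau_{k-1}^*(D-e).$$

**Proof.** Let $\tau$ be the right-hand side. By (2), $\tau_k^*(D)\le\tau$, so we may assume $\tau\ge0$. If $d(S)>0$, then some $e\in H$ enters $S$. Lemma 2, applied to $D-e$, gives

$$d(S)\le(U-\tau)\big(c(S)-1-(k-1)\big)^+ .$$

Thus (3) holds for $D$, and $\tau_k^*(D)\ge\tau$. □

```
Decrease(D, k):
  Begin
    If D is infeasible then return −∞;
    If k = 0 then return τ*(D), computed as in [7];
    Find a nonnegative flow that meets the demands
        and whose support H is a forest;
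    Return the minimum of Decrease(D − e, k − 1) over e in H;
  End.
```

Algorithm 1. Computing $\tau_k^*$.

**Theorem 13.** For fixed $k\ge1$, Algorithm 1 computes $\tau_k^*$ with at most $n^k$ feasibility tests, at most $n^k$ MDUAC computations, and $O(n^km)$ further operations. Its running time is $n^km^{1+o(1)}(\log U)^{O(1)}$.

**Proof.** Correctness follows from Lemma 12. To find $H$, start from a feasible flow and insert the arcs of its support into a forest one at a time. When an undirected cycle appears, send flow around it in a direction that decreases some arc, ignoring the upper bounds, until an arc becomes empty. Remove the empty arcs. This takes $O(nm)$ operations.

Since $|H|\le n-1$, the recursion has at most $\sum_{i=0}^k(n-1)^i\le n^k$ calls, and at most $n^{k-1}$ of them construct a forest. By [5] and [7], each feasibility test and each MDUAC computation takes $m^{1+o(1)}(\log U)^{O(1)}$ time. □

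Isolated nodes can be discarded, so $n\le2m$. By Theorems 8(a) and 13, under the circuit hypothesis, the optimal exponent of $m$ for computing $\tau_k^*$ is exactly $k+1$ for every fixed $k\ge1$.
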